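# Unconditional global convergence of neuron birth-death dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotskoff, Jelassi, Bruna and Vanden-Eijnden showed that gradient descent with neuron birth-death reaches a global minimizer of the loss, provided that the mean-field equation has a global solution and that this solution converges. We remove both provisos for two classes of single hidden layer networks trained on the population loss. For weight-normalized networks with smooth features and Gaussian initialization, the loss tends to its infimum for every target and every positive birth-death rate. For sigmoid networks the same holds under a tail condition on the initialization. With polynomial tails we prove a non-asymptotic rate of order $\sqrt{d\log t}/t$ for targets of Barron type. One explicit initialization gives the rate $o(1/t)$, together with a $1/t$ bound whose constants do not depend on the dimension. Finally, we exhibit a target that the birth-death equation learns in time $O(d\log d)$, while the gradient flow needs time exponential in $d$.

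## 1 Introduction

A wide network with one hidden layer can approximate any square-integrable function [Hor91], and it does so efficiently when the output weights have moderate total size [Bar93]. Whether training finds such an approximation is a separate question. In the mean-field limit, gradient descent becomes a transport equation for the distribution of the neurons, and this equation has many stationary points that are not minimizers.

Rotskoff, Jelassi, Bruna and Vanden-Eijnden [RJBV19] added a birth-death term, which clones useful neurons and removes harmful ones. Their main result, Theorem 4.5, concerns a solution that starts with full support. If that solution exists for all time and converges weakly, then its limit is a global minimizer. Their Theorem 4.6 states an $O(1/t)$ rate under the same hypotheses, with an unspecified constant and after an unspecified time. The convergence hypothesis cannot be checked from the data. It also excludes every problem whose infimum is not attained.

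In this work we study the same equation, with the birth-death rate fixed at any positive value. Our hypotheses concern only the architecture, the data and the initialization. The interaction kernel may have infinite rank, and we use no analyticity, sparsity or nondegeneracy. The results are as follows.

**Global convergence without assuming a limit —** The solution exists globally and the loss tends to its infimum (Theorem 4.1). For normalized units this holds from any nondegenerate Gaussian initialization. For sigmoidal units and regular data in dimension $d\ge3$, it holds when the inner weights have tails heavier than Gaussian by any margin.

**Explicit rates —** We bound the loss at every time in terms of any comparison network (Theorem 4.2). One initialization makes the bound dimension-free and improves $O(1/t)$ to $o(1/t)$ (Theorem 4.3). Theorem 4.2 extends to finitely many weighted neurons (Section 5).

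**Acceleration and its limits —** Birth-death can be exponentially faster than the gradient flow from the same initialization. Its worst-case rate is no better than $1/t$ (Section 6).

## 2 Related Works

For pure transport, Chizat and Bach [CB18] proved global optimality conditionally on convergence. The extension by Petit, Poon and Peyré [PPP26], which covers sigmoids, is also conditional. Unconditional convergence and dimension-independent rates are raised as open questions in [EMWW20, §5.8]. The polynomial rate for ReLU networks in [CCCF26] is local.

For transport combined with birth-death, the closest quantitative result is due to Chizat [Chi22a]. It gives global convergence on a compact parameter space when the minimizer is sparse and nondegenerate and transport is slow relative to birth-death. Without transport, rates of order $\log t/t$ are known [Chi22b]. Wang et al. [WJL+26] remove the convergence hypothesis for Gaussian mixture likelihoods by a Łojasiewicz inequality, using the fact that the loss depends on finitely many moments. The guarantees in [WLLM19, DGM26] concern modified dynamics that keep injecting fresh particles. We know of no published unconditional convergence theorem for the equation of [RJBV19] with a population loss and an arbitrary birth-death rate.

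Several of our ingredients come from earlier work.

- The identity $\frac{d}{dt}c^2/2=-V$, and the use of a surface separating positive from negative output weights, appear in [CB18].
- Comparison with nearly motionless particles is in the spirit of the perturbed mirror descent analysis of [Chi22a].
- The norm of a normalized weight is known to act as a learning rate [SK16, ALL19].
- Control of the square root of a Jacobian by the $L^2$ norm of a divergence goes back to [MM05].
- Periodic ridge functions are the hard targets of [Sha18].

The main new step is to show that birth-death imposes a barrier on every trajectory of a scaling limit, and that this barrier is incompatible with a suboptimal limiting loss.

## 3 Mean-field PDE and Birth-death Weights

### 3.1 Networks and dynamics

Let $\nu$ be a probability measure on $\mathbb R^d$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and fix a target $f\in L^2(\nu)$. A neuron $\theta=(c,y)\in D=\mathbb R\times\mathbb R^k$ has output $c\,\phi(y)\in L^2(\nu)$. For a probability measure $\mu$ on $D$, set
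$$f_\mu=\int c\,\phi(y)\,\mu(d\theta),\qquad \mathcal E[\mu]=\tfrac12\|f_\mu-f\|^2 .$$
Up to a constant, this is the energy of [RJBV19] with $F=-c\langle f,\phi(y)\rangle$ and $K=cc'\langle\phi(y),\phi(y')\rangle$. Write $f_t=f_{\mu_t}$ and $r_t=f_t-f$. Their equation is
$$\partial_t\mu_t=\nabla\cdot(\mu_t\nabla V_t)-\alpha(V_t-\bar V_t)\mu_t, \tag{1}$$
where $V_t(c,y)=c\,\hat V_t(y)$, $\hat V_t(y)=\langle r_t,\phi(y)\rangle$ and $\bar V_t=\int V_t\,d\mu_t=\langle r_t,f_t\rangle$.

Unless stated otherwise, $\alpha>0$. We denote the unit sphere of $\mathbb R^k$ by $\mathbb S$ and balls by $\mathbb B(y,R)$. The following assumption is in force throughout.

**Assumption 3.1.** The units are of one of two types.

- *Normalized.* Here $k\ge2$ and $\phi(y)=\psi\big(y/\sqrt{1+|y|^2}\big)$, where $\psi\in C^2(\mathbb R^k;L^2(\nu))$ and $\|\psi\|\le1$ on the unit ball. Every $\phi(y)$ lies in the closed span of $\psi(\mathbb S)$.
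- *Sigmoidal.* Here $k=d+1$ and $\phi(y)(x)=\sigma(y\cdot\tilde x)$, where $y=(w,b)$, $\tilde x=(x,1)$ and $\int|x|^4d\nu<\infty$. The function $\sigma\in C^2(\mathbb R;[-1,1])$ is nonconstant, $\sigma''$ is bounded, and $0\le\sigma'(z)\le C/(1+z^2)$.

The first type is weight normalization [SK16] with a regularized denominator. The bound on $\psi$ can be arranged by rescaling $\psi$, $f$ and time. The span condition is automatic when $\psi$ ignores its last coordinate. So any $C^2$ family of features indexed by a closed ball is admissible after adding one idle coordinate; examples are softplus units and Gaussian bumps. The second type includes tanh, the logistic function and erf.

Let $f_*$ be the projection of $f$ onto the closed span of the $\phi(y)$. Then
$$E(t):=\mathcal E[\mu_t]-\inf\mathcal E=\tfrac12\|f_t-f_*\|^2 .$$
For sigmoidal units $f_*=f$, because a bounded nonconstant activation generates a dense subspace of $L^2(\nu)$ [Hor91, Theorem 1].

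### 3.2 Solutions

The characteristics of (1) solve
$$\dot c_t=-\langle r_t,\phi(y_t)\rangle,\qquad \dot y_t=-c_t\,D\phi(y_t)^*r_t. \tag{2}$$
Along them $V_t=-c_t\dot c_t$, so the birth-death weight can be integrated exactly:
$$W_t=e^{-\alpha\int_0^tV_s(\theta_s)ds}=e^{\alpha(c_t^2-c_0^2)/2},\qquad Z_t=\int W_t\,d\mu_0,\qquad \mu_t=Z_t^{-1}(\theta_t)_\#(W_t\mu_0). \tag{3}$$
As in [RJBV19], a solution is a curve given by (2)–(3). We require that $r_t$ be continuous in $t$, and that on each compact time interval $\int e^{\varepsilon|c|}d\mu_t$ be bounded for some $\varepsilon>0$.

We say that $\mu_0$ has *light output weights* if $\int e^{\lambda|c|}d\mu_0<\infty$ for every $\lambda$. We write $m_2=\int c^2d\mu_0$.

**Proposition 3.2.** *Let $\alpha\ge0$, and suppose $\int e^{\varepsilon|c|}d\mu_0<\infty$ for some $\varepsilon>0$. There is a unique maximal solution, defined on $[0,T_{\max})$, and*
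$$\frac d{dt}\mathcal E[\mu_t]=-\int\big(|\nabla V_t|^2+\alpha(V_t-\bar V_t)^2\big)\,d\mu_t. \tag{4}$$
*If $T_{\max}<\infty$, then $\sup_{t<T_{\max}}\int e^{\varepsilon'|c|}d\mu_t=\infty$ for every $\varepsilon'>0$. If the output weights are light, then $T_{\max}=\infty$.*

The proof is in Appendix A. Put $L=\sup\|D\phi\|$ and $A=A_t=(1+\|r_0\|)t$. By (4), $\int_0^t\|r_s\|ds\le A$. Hence, for $s\le t$,
$$|c_s-c_0|\le A,\qquad |y_s-y_0|\le LA(|c_0|+A). \tag{5}$$

### 3.3 Two consequences of the weight formula

Jensen's inequality gives $Z_t\ge e^{-\alpha m_2/2}$, so we may define
$$\xi_t=-\int_0^tr_s\,ds,\qquad z_t=\big(m_2+2\alpha^{-1}\log Z_t\big)^{1/2}.$$

**Lemma 3.3.** *For every $g\in L^2(\nu)$,*
$$t\|r_t\|^2\le\int_0^t\big(\|r_s\|^2+\|f_s-g\|^2\big)ds=t\|g-f\|^2+2\langle\xi_t,g\rangle+m_2-z_t^2. \tag{6}$$
*In particular, $\log Z_t\le\alpha t\|f\|^2/2$.*

*Proof:* The inequality holds because $\|r_s\|$ is nonincreasing. For the equality, integrate
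$$\|r_s\|^2+\|f_s-g\|^2=\|g-f\|^2+2\langle r_s,f_s-g\rangle$$
and use $\frac d{ds}\log Z_s=-\alpha\langle r_s,f_s\rangle$. The last claim follows by taking $g=0$. $\square$

**Lemma 3.4.** *Let $S\subset[-a,a]\times\mathbb R^k$ satisfy $\mu_0(S)\ge e^{-H}$, and let $h\in L^2(\nu)$. Suppose that every characteristic starting in $S$ has $\|\phi(y_s)-h\|\le\delta$ for $s\le t$. Then*
$$|\langle\xi_t,h\rangle|\le z_t+2a+\sqrt{2H/\alpha}+\delta A .$$

*Proof:* On $S$ we have $|c_t-c_0-\langle\xi_t,h\rangle|\le\delta A$. By (3), $Z_t\ge e^{-H}\exp\big(\frac\alpha2(\inf_Sc_t^2-a^2)\big)$. Therefore $\inf_S|c_t|\le z_t+a+\sqrt{2H/\alpha}$, and the claim follows. $\square$

The mass of $S$ enters only through the square root of its logarithm, so even very rare neurons constrain the residual.

## 4 Convergence of the Dynamics with Birth-death

We measure the tails of the initialization by
$$U(R)=\sup_{|y|\le R}\ -\log\mu_0\big([-1,1]\times\mathbb B(y,1)\big).$$
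Every nondegenerate Gaussian has light output weights and satisfies $U(R)=O(R^2)$.

### 4.1 Global convergence

**Theorem 4.1 (Unconditional Global Convergence).** *Let $\alpha>0$ and $f\in L^2(\nu)$, and let $\mu_0$ have light output weights. Assume one of the following.*

*(a) The units are normalized and $U(R)=O(R^2)$.*

*(b) The units are sigmoidal and $U(R)=o(R)$.*

*(c) The units are sigmoidal, $d\ge3$, and $\nu$ has a density $q(x)\le C(1+|x|)^{-4}$. Moreover $\mu_0\ge e^{-\kappa c^2-U_1(|y|)}dc\,dy$ for some $\kappa>0$ and some nondecreasing $U_1(R)=o(R^2)$.*

*Then the solution of (1) is global, $\mathcal E[\mu_t]\to\inf\mathcal E$, and $f_t\to f_*$ in $L^2(\nu)$.*

The infimum need not be attained, which is why the conclusion concerns the network function rather than $\mu_t$.

The theorem is proven in Appendix B. In case (a), the neurons that barely move up to time $T$ may be too rare for Lemma 3.4, so we argue differently. We rescale both time and parameters by $T$. Since $\log Z_T=O(T)$, formula (3) confines every limiting trajectory that starts at $c=0$ to a cone $|c|\le\beta|y|$. These trajectories form a surface that no other trajectory can cross. If the loss stayed above its infimum, magnifying the limit near a suitable time would produce a trajectory that crosses the whole cone.

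### 4.2 Rates

A *network of weight $B$ and radius $Y$* is defined as follows, where $\gamma$ is a signed measure of total variation at most $B$.

- For sigmoidal units it is a function $g=\int\phi\,d\gamma$, with $\gamma$ carried by $\{|y|\le Y\}$.
- For normalized units it is a function $g=\int_{\mathbb S}\psi\,d\gamma$, and we set $Y=1$.

**Theorem 4.2 (Non-asymptotic Rate).** *Let $\mu_0$ have light output weights. For every $t>0$ and every network $g$ of weight $B$ and radius $Y$,*
$$\|f_t-f\|^2\le\|g-f\|^2+\frac{B^2+6B+m_2+2B\sqrt{2U(R_t)/\alpha}}{t},\qquad R_t=C_0(1+Y)(1+A_t)^5. \tag{7}$$
*For sigmoidal units, $C_0=C_\sigma\int|\tilde x|^2d\nu$, where $C_\sigma$ depends only on $\sigma$. For normalized units, $C_0$ depends only on the Lipschitz constant of $\psi$ on the unit ball.*

As an example, let $\mu^{\rm C}$ be the law under which $c\sim N(0,1)$ and, independently, $y$ has the Cauchy density $\Gamma(\frac{k+1}2)\,[\pi(1+|y|^2)]^{-(k+1)/2}$. Then
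$$U(R)\le2(k+1)\log(R+2).$$
If $f_*$ is a network of finite weight and radius, this gives $E(t)=O(\sqrt{k\log t}/t)$. The radius enters only through $\sqrt{\log Y}$.

Both the logarithm and the dimension can be removed. Let $\mu^\sharp$ be the law of $(c,e^{c^2}\zeta)$, where $\zeta\sim N(0,I_k)$ and $c$ is independent of $\zeta$ with density proportional to $e^{-|c|+\sqrt{|c|}}$. This measure has full support, and its $m_2$ is an absolute constant. It does not depend on $\nu$, $f$, $\alpha$ or a time horizon.

**Theorem 4.3 (Dimension-free Rate).** *Let $\mu_0=\mu^\sharp$. For sigmoidal units, assume that $\nu$ has a bounded density or finite support. Then the solution is global, and every network $g$ of weight $B$ and radius $Y\le\infty$ satisfies*
$$\|f_t-f\|^2\le\|g-f\|^2+\frac{2B/\alpha+m_2}{t}\qquad(t>0).$$
*If $f_*$ is such a network, then*
$$\int_0^\infty E(t)\,dt\le\frac B{2\alpha}+\frac{m_2}4,\qquad\text{and hence}\qquad tE(t)\to0 .$$

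For sigmoidal units, the last hypothesis says exactly that $\mathcal E$ has a minimizer with $\int|c|\,d\mu_*<\infty$. The two theorems are proven in Appendices C and D.

## 5 From Mean-field to Weighted Particles

Draw $n$ neurons independently from $\mu_0$ and start (1) from their empirical measure. The solution is $\sum_ip_i(t)\delta_{\theta_i(t)}$, where
$$\dot\theta_i=-\nabla V_t(\theta_i),\qquad \dot p_i=-\alpha\big(V_t(\theta_i)-\bar V_t\big)p_i .$$
This is the continuous-time form of the proximal scheme of [RJBV19], without resampling. Lemmas 3.3 and 3.4 apply to it directly, so no propagation of chaos estimate is needed. Denote its network function by $f^{(n)}_t$.

**Proposition 5.1 (Finite Width).** *Suppose $|c|\le1$ on the support of $\mu_0$. Fix $t>0$ and a network $g$ of weight $B$ and radius $Y$. Put $A=(2+\|f\|)t$ and $H=U\big(C_0(1+Y)(1+A)^5\big)$. If $n\ge8e^H\log(1+A)$, then*
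$$\mathbb E\sup_{s\ge t}\|f^{(n)}_s-f\|^2\le\|g-f\|^2+\frac{B^2+8B+1+2B\sqrt{2(H+1)/\alpha}}t .$$

The proof is in Appendix C. For Cauchy inner weights the required width is polynomial in $t$, with degree proportional to $k$.

## 6 Examples

Both examples use $\sigma=\tanh$. The proofs are in Appendix E.

### 6.1 A periodic target

**Theorem 6.1 (Exponential Acceleration).** *Let $\nu=N(0,I_d)$, $f(x)=\sin(\sqrt d\,x_1)$ and $\mu_0=\mu^{\rm C}$.*

*(i) If $\alpha>0$ and $0<\varepsilon\le\frac12$, then $\|f_t-f\|^2\le\varepsilon$ for all $t\ge C_\alpha\,\varepsilon^{-1}d\log(d/\varepsilon)$. The constant $C_\alpha$ depends only on $\alpha$.*

*(ii) If $\alpha=0$ and $d$ is large, then $\|f_t-f\|^2\ge0.49$ for all $t\le e^{d/200}$.*

This compares training times at the mean-field level. It does not give a polynomial-time algorithm, since the width in Proposition 5.1 is at least exponential in $d$.

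### 6.2 A rare input

**Proposition 6.2 (Optimality of the Exponent).** *Let $d=1$, let $f(x)=\tanh x$, and let $\mu_0$ be $\mu^{\rm C}$ or $\mu^\sharp$. There is $c_\alpha>0$ such that, for every $T\ge1$, some probability measure $\nu$ on $\{0,1\}$ gives $\|f_T-f\|^2\ge c_\alpha/T$.*

Here $B=Y=1$. So, as bounds uniform over the data, Theorem 4.3 has the optimal order in $t$, and Theorem 4.2 with $\mu^{\rm C}$ is optimal up to the factor $\sqrt{\log t}$.

## 7 Conclusions

For normalized and sigmoidal networks, the existence and convergence hypotheses of [RJBV19] can be replaced by conditions on the initialization. With suitable tails, the asymptotic rate can be replaced by explicit bounds valid at all times.

Our results have limits. They use the linearity of a neuron in its output weight, so they do not cover every pair $(F,K)$ allowed in [RJBV19]. Unnormalized ReLU units remain untreated, and so does exact convergence for sigmoidal units with Gaussian inner weights. Theorem 4.1(a) gives no rate for Gaussian initialization. Theorem 4.3 relies on extremely rare neurons and should be read as a statement about the PDE. We have not analyzed the noise caused by random killing and cloning.

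## Appendix A. Proof of Proposition 3.2

For both types of unit, $\phi$ is a bounded $C^1$ map into $L^2(\nu)$ whose derivative is bounded and Lipschitz.

Suppose $\int e^{\varepsilon|c|}d\mu_0\le M$. Put $\varrho=1+\|f_{\mu_0}-f\|$, and for $\tau\le1$ let $\mathcal B$ be the closed ball of radius $\varrho$ in $C([0,\tau];L^2(\nu))$. Given $r\in\mathcal B$, define $\mu_t$ by (2)–(3) and set $\mathcal T(r)_t=f_{\mu_t}-f$.

Write $\lambda=1+|c_0|$. On the strip $|c-c_0|\le\varrho$, the right side of (2) is $C\lambda$-Lipschitz in $(\theta,r)$. For $r,\tilde r\in\mathcal B$, Gronwall's lemma gives
$$|\theta_t-\tilde\theta_t|\le C\tau\lambda e^{C\tau\lambda}\|r-\tilde r\|_\infty .$$
We also have $|\log W_t|\le C\tau\lambda$. Therefore
$$|W_t-\tilde W_t|+\|W_tc_t\phi(y_t)-\tilde W_t\tilde c_t\phi(\tilde y_t)\|\le C\tau\lambda^3e^{C\tau\lambda}\|r-\tilde r\|_\infty .$$
The right side is $\mu_0$-integrable when $C\tau\le\varepsilon/2$, and $Z_t\ge e^{-\alpha m_2/2}$. So $\mathcal T$ is $C'\tau$-Lipschitz. Since $\mathcal T(0)\equiv f_{\mu_0}-f$, the map $\mathcal T$ is a contraction of $\mathcal B$ for some $\tau$ that depends on $\mu_0$ only through $\varepsilon$ and $M$.

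The fixed point is a solution, and $\int e^{\varepsilon|c|/2}d\mu_t$ is bounded on $[0,\tau]$. Flows compose and weights multiply, so the construction can be restarted. This gives uniqueness, the maximal solution and the continuation criterion. The same bounds justify differentiating (3) under the integral, which yields (1) and (4).

Finally, (5) gives $W_t\le e^{\alpha A|c_0|+\alpha A^2/2}$. With light output weights, all exponential moments of $c$ therefore stay bounded on bounded time intervals. $\square$

## Appendix B. Proof of Theorem 4.1

By (6) with $g=f_*$ and the monotonicity of $\|r_t\|$, it suffices to find $T_n\to\infty$ with
$$\langle\xi_{T_n},f_*\rangle/T_n\to0. \tag{8}$$

### B.1 Normalized units

Choose $T_n\to\infty$ such that $r^n_s=r_{T_ns}$ converges weakly in $L^2([0,1];L^2(\nu))$ to some $\bar r$. Then $\|\bar r_s\|\le\|r_0\|$ for almost every $s$, and $\xi_{T_n}/T_n\rightharpoonup-\int_0^1\bar r_s\,ds$. We will show that $\bar r_s\perp\psi(\mathbb S)$ for almost every $s$. By the span condition, this implies (8).

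**Step 1: the scaling limit.** Denote by $\Sigma(\phi,r)$ the system (2) with feature map $\phi$ and a prescribed path $r$. If $\theta_t$ solves $\Sigma(\phi,r)$, then $s\mapsto\theta_{T_ns}/T_n$ solves $\Sigma(\phi(T_n\,\cdot),r^n)$. Moreover $\phi(T_n\,\cdot)$ converges to $\phi_\infty(y)=\psi(y/|y|)$ in $C^1$ on compact subsets of $\{y\ne0\}$.

For any bounded measurable path $\rho$, the system $\Sigma(\phi_\infty,\rho)$ is locally Lipschitz on $\{y\neq0\}$. It conserves $|y|$, since $D\phi_\infty(y)y=0$, and it has bounded $\dot c$. Its solutions therefore exist forward and backward in time, and its flow maps are homeomorphisms of each cylinder $\{|y|=\epsilon\}$.

**Lemma B.1.** *Let $\rho^n$ be uniformly bounded paths converging weakly in $L^2(I;L^2(\nu))$ to $\rho$, where $I\ni0$ is a compact interval. Let $\phi_n$ be $\phi(T_n\,\cdot)$ or $\phi_\infty$. Let $\theta^n$ solve $\Sigma(\phi_n,\rho^n)$ and let $\theta$ solve $\Sigma(\phi_\infty,\rho)$. If $\theta^n_0\to\theta_0$ and $y_0\ne0$, then $\theta^n\to\theta$ uniformly on $I$.*

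*Proof:* Write the limit system as $\dot\theta=G(\theta)\rho_s$, and fix a compact neighbourhood of its trajectory that avoids $y=0$. While $\theta^n$ stays in this neighbourhood,
$$|\theta^n_s-\theta_s|\le o(1)+C\Big|\int_0^s|\theta^n_u-\theta_u|\,du\Big|+\Big|\int_0^sG(\theta_u)(\rho^n_u-\rho_u)\,du\Big| .$$
The last term tends to $0$ for each $s$ by weak convergence. It does so uniformly, because it is Lipschitz in $s$ uniformly in $n$. Gronwall's lemma shows that $\theta^n$ stays in the neighbourhood for large $n$, and that it converges. $\square$

Let $X_s$ be the flow of $\Sigma(\phi_\infty,\bar r)$ from time $0$.

**Step 2: the barrier.** Put $\beta^2=2\alpha^{-1}\limsup_{R\to\infty}U(R)/R^2$. Fix $y\ne0$ and $s\in[0,1]$, and let $\bar c$ be the first coordinate of $X_s(0,y)$. By Lemma B.1,
$$c_{T_ns}^2-c_0^2=T_n^2\big(\bar c^2+o(1)\big)$$
uniformly over initial points in $[-1,1]\times\mathbb B(T_ny,1)$. By (3) and Lemma 3.3,
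$$\tfrac\alpha2T_n^2\big(\bar c^2+o(1)\big)-U(T_n|y|)\le\log Z_{T_ns}\le\tfrac\alpha2T_n\|f\|^2 .$$
Dividing by $T_n^2$ gives $|\bar c|\le\beta|y|$.

**Step 3: no trajectory crosses the cone.** Work on a cylinder $\{|y|=\epsilon\}$. The set $X_s^{-1}(\{c>\beta\epsilon\})$ is connected, because $k\ge2$. By Step 2 it does not meet $\{c=0\}$. It contains points with $c>0$, because $X_s$ changes $c$ by a bounded amount. Hence it lies in $\{c>0\}$. In the same way, $X_s^{-1}(\{c<-\beta\epsilon\})$ lies in $\{c<0\}$.

Consequently, no trajectory on this cylinder has $c>\beta\epsilon$ at one time and $c<-\beta\epsilon$ at another.

**Step 4: a crossing trajectory.** Almost every $s_0\in(0,1)$ is a Lebesgue point of the $L^2(\nu)$-valued map $\bar r$. Suppose that at such a point $v(y)=\langle\bar r_{s_0},\phi_\infty(y)\rangle$ is not identically zero. Let $\omega\in\mathbb S$ maximize $|v|$. Since $v$ is homogeneous of degree zero, $\nabla v(\omega)=0$.

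The system driven by the constant path $\bar r_{s_0}$ thus has the solution $\tau\mapsto(-v(\omega)\tau,\omega)$. Put $\tau_0=(\beta+1)/|v(\omega)|$. On $[-\tau_0,\tau_0]$, the first coordinate of this solution takes both values $\pm(\beta+1)$.

As $\epsilon\to0$, the paths $\tau\mapsto\bar r_{s_0+\epsilon\tau}$ converge to $\bar r_{s_0}$ in $L^2([-\tau_0,\tau_0];L^2(\nu))$. Let $\theta^\epsilon$ solve $\Sigma(\phi_\infty,\bar r_{s_0+\epsilon\,\cdot})$ with $\theta^\epsilon_0=(0,\omega)$. By Lemma B.1, for small $\epsilon$ its first coordinate takes values above $\beta$ and below $-\beta$.

By homogeneity, $s\mapsto\epsilon\,\theta^\epsilon_{(s-s_0)/\epsilon}$ solves $\Sigma(\phi_\infty,\bar r)$ on the cylinder $\{|y|=\epsilon\}$, and it extends to all of $[0,1]$. This contradicts Step 3. Hence $v\equiv0$ at every Lebesgue point, which proves (a). $\square$

### B.2 Sigmoidal units with arbitrary data

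Let $\bar\sigma(z)$ equal $\sigma(+\infty)$ for $z\ge0$ and $\sigma(-\infty)$ for $z<0$. Put $h_y(x)=\bar\sigma(y\cdot\tilde x)$, $e=(0,\dots,0,1)$ and $p=\sigma'/\int\sigma'$. Then $\sigma=\bar\sigma*p$, so
$$\phi(y)=\int h_{y-ue}\,p(u)\,du. \tag{9}$$
Define $\chi(v,a)=\sup_{|z|\le a}|\sigma(v+z)-\bar\sigma(v)|$. We always have $\chi\le2$, and $\chi\le C/(|v|-a)$ when $|v|>a$. Hence
$$\int\chi(v,a)^2dv\le Ca\qquad(a\ge1). \tag{10}$$

Let $\Omega$ be the set of $\omega=(w_\omega,b_\omega)\in\mathbb S$ with $w_\omega\ne0$ and $\nu(\omega\cdot\tilde x=0)=0$. For each $y$, we have $\nu(y\cdot\tilde x=u)=0$ for all but countably many $u$. By (9) and the continuity of $\phi$, the closed span of $\{h_\omega:\omega\in\Omega\}$ contains every $\phi(y)$. Since $\xi_t/t$ is bounded, (8) follows once we show that $\langle\xi_t,h_\omega\rangle=o(t)$ for each $\omega\in\Omega$.

Fix $\omega\in\Omega$ and $\delta>0$. Choose $0<\varrho<|w_\omega|/4$ with $4\nu(|\omega\cdot\tilde x|\le2\varrho|\tilde x|)<\delta^2$. Dominated convergence applied to $\chi(R\omega\cdot\tilde x,2\varrho R|\tilde x|)^2$ shows that, for large $R$,
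$$\|\phi(y)-h_\omega\|\le\delta\qquad\text{on }\mathbb B(R\omega,2\varrho R). \tag{11}$$

In case (b), take $\varrho R=1+LA(1+A)$ and $S=[-1,1]\times\mathbb B(R\omega,1)$. By (5) and (11), Lemma 3.4 applies with $H=U(R)=o(A^2)$. Since $z_t=O(\sqrt t)$, it gives $\limsup|\langle\xi_t,h_\omega\rangle|/A\le\delta$. As $\delta$ is arbitrary, this proves (b). $\square$

### B.3 Sigmoidal units with a data density

In case (c) we keep $\omega$, $\delta$ and $\varrho$, and show that a radius of order $A$ suffices in place of $A^2$.

**Step 1: averaged derivative bounds.** For $v\in L^1\cap L^2(\mathbb R^d)$, put $G(w,b)=\int v(x)\sigma'(w\cdot x+b)\,dx$. Its Fourier transform in $b$ is $\widehat{\sigma'}(\tau)\hat v(-\tau w)$, and $|\widehat{\sigma'}|\le2$. On $\mathbb B(R\omega,2\varrho R)$ we have $|w_\omega|R/2\le|w|\le2R$. Plancherel's identity and polar coordinates in $w$ give, for $j=0,1$,
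$$\int_{\mathbb B(R\omega,2\varrho R)}|\partial_b^jG|^2dy\le CR^{d-1-2j}\int_{\mathbb R^d}|\hat v(\lambda)|^2|\lambda|^{2j+1-d}d\lambda\le CR^{d-1-2j}\big(\|v\|_{L^1}^2+\|v\|_{L^2}^2\big).$$
The last step holds because $|\lambda|^{2j+1-d}$ is integrable near $0$ and, for $d\ge3$, bounded at infinity.

Apply this with $j=0$ and $v=r_sq\,\tilde x_i$, and then with $j=1$ and $v=r_sq\,|\tilde x|^2$. In each case both norms of $v$ are at most $C\|r_s\|$. We obtain
$$\frac1{|\mathbb B(R\omega,2\varrho R)|}\int_{\mathbb B(R\omega,2\varrho R)}\big(R^{-2}|\nabla\hat V_s|^2+|\Delta\hat V_s|^2\big)dy\le CR^{-4}\|r_s\|^2. \tag{12}$$

**Step 2: half of the neurons stay in place.** Fix $\eta\in(0,1)$, let $R=NA$ with $N$ to be chosen, and set
$$S=[-\eta A,\eta A]\times\mathbb B(R\omega,\varrho R),\qquad Q=[-2A,2A]\times\mathbb B(R\omega,2\varrho R).$$
The flow of (2) consists of $C^1$ diffeomorphisms, and its Jacobian obeys $\dot J_s=-c_s\Delta\hat V_s(y_s)J_s$. For initial points in $S$, define
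$$I_1=\int_0^t\mathbf 1_Q(\theta_s)\,|c_s\Delta\hat V_s(y_s)|\sqrt{J_s}\,ds,\qquad I_2=\frac1R\int_0^t\mathbf 1_Q(\theta_s)\,|c_s\nabla\hat V_s(y_s)|\sqrt{J_s}\,ds .$$
Minkowski's inequality, the change of variables $\theta_0\mapsto\theta_s$ and (12) give
$$\|I_1\|_{L^2(S)}+\|I_2\|_{L^2(S)}\le C|Q|^{1/2}A^2/R^2=C|Q|^{1/2}N^{-2}.$$
We have $|Q|/|S|=2^{d+2}/\eta$. By Chebyshev's inequality we can therefore fix $N$, independently of $t$, so that $S'=\{I_1<1,\ I_2<\varrho/2\}$ has at least half the volume of $S$.

A characteristic from $S'$ has $\sqrt{J_s}\ge1-I_1/2\ge\frac12$ until it leaves $Q$. Until then, $|y_s-y_0|\le2RI_2<\varrho R$ and $|c_s|<2A$. So it does not leave $Q$ before time $t$.

**Step 3: conclusion.** For large $t$ we have $|S'|\ge1$, so $-\log\mu_0(S')\le\kappa\eta^2A^2+U_1(2NA)$. Lemma 3.4 with $a=\eta A$, together with (11), gives
$$\limsup_{t\to\infty}|\langle\xi_t,h_\omega\rangle|/A\le2\eta+\eta\sqrt{2\kappa/\alpha}+\delta .$$
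Letting $\eta,\delta\to0$ proves (c). $\square$

## Appendix C. Proof of Theorem 4.2 and Proposition 5.1

Put $\ell=1+LA(1+A)$ and $H=U(R_t)$. By (5), a neuron starting in $[-1,1]\times\mathbb B(y',1)$ keeps its inner weight within distance $\ell$ of $y'$ up to time $t$. We claim that
$$|\langle\xi_t,g\rangle|\le B\big(z_t+3+\sqrt{2H/\alpha}\big). \tag{13}$$
Inserting this in (6) and using $2Bz_t-z_t^2\le B^2$ proves (7).

*Normalized units.* Let $L_\psi\ge L$ be the Lipschitz constant of $\psi$ on the unit ball. Apply the inequality $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v'|$ to $v=(y,1)$ and $v'=(R\omega,0)$. It gives
$$\|\phi(y)-\psi(\omega)\|\le2L_\psi(|y-R\omega|+1)/R\qquad(\omega\in\mathbb S). \tag{14}$$
Take $R=1+2L_\psi(\ell+1)A$, which is at most $R_t$ for a suitable $C_0$. Lemma 3.4 applies to $S=[-1,1]\times\mathbb B(R\omega,1)$ and $h=\psi(\omega)$, with $\delta A\le1$. Integrating against $|\gamma|$ gives (13).

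*Sigmoidal units.* Put $M^2=\int|\tilde x|^2d\nu$, so that $L\le CM$. Here all constants depend only on $\sigma$. Fix $y$ with $|y|\le Y$, and let $S_u=[-1,1]\times\mathbb B(N(y-ue),1)$. Neurons from $S_u$ satisfy $\|\phi(y_s)-h_{y-ue}\|\le\delta(u)$, where
$$\delta(u)^2=\int\chi\big(N(y\cdot\tilde x-u),\ell|\tilde x|\big)^2d\nu .$$
By (10) and the boundedness of $p$, we have $\int\delta^2p\,du\le C\ell M/N$. Choose $N=C'\ell M(1+A)^2$ and $u_0=C'(1+A)$, with $C'$ large enough that
$$A\int\delta\,p\,du\le\tfrac12,\qquad A\int_{|u|>u_0}p\,du\le\tfrac12 .$$

For $|u|\le u_0$, the center $N(y-ue)$ has norm at most $N(Y+u_0)\le R_t$, and we apply Lemma 3.4 to $S_u$. For $|u|>u_0$ we use $|\langle\xi_t,h_{y-ue}\rangle|\le A$. By (9),
$$|\langle\xi_t,\phi(y)\rangle|\le z_t+3+\sqrt{2H/\alpha}.$$
Integrating against $|\gamma|$ gives (13). $\square$

*Finite width.* For every sample, the empirical second moment of $c$ is at most $1$, and $\int_0^t\|r_s\|ds\le(2+\|f\|)t=A$. We run the argument above with this $A$. The sets it uses are deterministic, and each has $\mu_0$-mass at least $e^{-H}$.

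By Chernoff's bound, any one of these sets has empirical mass below $e^{-H}/2$ with probability at most $\exp(-ne^{-H}/8)\le1/(1+A)$. For such a set we use the trivial bound $|\langle\xi_t,h\rangle|\le A$. Thus (13) holds with $H+1$ in place of $H$, plus a random term whose expectation is at most $B$ by Fubini's theorem. Now (6) and the monotonicity of the loss give Proposition 5.1. $\square$

## Appendix D. Proof of Theorem 4.3

For normalized units, put $h_y=\psi(y/|y|)$. For either type, let $\mathcal K\subset L^2(\nu)$ be the support of the law of $h_\zeta$.

**Step 1: small balls.** We claim that $\mathcal K$ is compact and that, for some $a,N>0$,
$$\mathbb P(\|h_\zeta-h\|\le\epsilon)\ge a\epsilon^N\qquad(h\in\mathcal K,\ 0<\epsilon\le1). \tag{15}$$
For sigmoidal units and finitely supported $\nu$, the set $\mathcal K$ is finite and the claim is clear. In the other cases it suffices that $\omega\mapsto h_\omega$ be Hölder continuous on $\mathbb S$. This is immediate for normalized units.

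Consider sigmoidal units and a bounded density. If $|\omega-\omega'|\le\epsilon$, then $h_\omega$ and $h_{\omega'}$ agree outside $\{|\omega\cdot\tilde x|\le\epsilon|\tilde x|\}$. Take $\epsilon$ small and $M=\epsilon^{-1/(d+2)}$.

- The part of this set with $|\tilde x|>M$ has mass at most $C/M$.
- The remaining part is empty if $|w_\omega|\le1/(4M)$. Otherwise it lies in a slab of width $8\epsilon M^2$ inside $\{|x|\le M\}$, and so has mass at most $C\epsilon M^{d+1}$.

The total mass is $O(\epsilon^{1/(d+2)})$, which gives Hölder continuity.

Next, every network $g$ of weight $B$ satisfies
$$|\langle\xi,g\rangle|\le B\max_{h\in\mathcal K}|\langle\xi,h\rangle|\qquad(\xi\in L^2(\nu)). \tag{16}$$
For normalized units this holds because $\mathcal K=\psi(\mathbb S)$. For sigmoidal units it follows from (9). Indeed, for all but countably many $u$, the point $y-ue$ is a continuity point of $y'\mapsto h_{y'}$, so $h_{y-ue}\in\mathcal K$.

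**Step 2: neurons with large output weight keep their feature.** Fix a finite $T\le T_{\max}$ and put $A=A_T$. Since $r$ is bounded on $[0,T)$, the characteristics, $W_t$ and $\xi_t$ extend continuously to $[0,T]$. By Lemma 3.3 and Fatou's lemma, $\int W_t\,d\mu_0<\infty$ for all $t\in[0,T]$.

Consider the neuron starting at $(c,e^{c^2}\zeta)$ with $|c|\ge1$. By (5), its inner weight moves by at most $\ell_c=1+LA(|c|+A)$. Put $\delta=\sup_{t\le T}\|\phi(y_t)-h_\zeta\|$. Then
$$\mathbb E_\zeta\,\delta^2\le C\ell_c\,e^{-c^2}.$$
For sigmoidal units this follows from (10), since $e^{c^2}\zeta\cdot\tilde x$ has density at most $e^{-c^2}/|\tilde x|$. For normalized units it follows from (14), $\delta\le2$ and $\mathbb E|\zeta|^{-1}<\infty$.

The event $\mathcal N_c=\{\delta>1/|c|\}$ therefore has probability at most $C_T|c|^3e^{-c^2}$. We have $\log W_t=\alpha c(c_t-c)+\frac\alpha2(c_t-c)^2$. Consequently, outside $\mathcal N_c$,
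$$\big|\log W_t-\alpha c\langle\xi_t,h_\zeta\rangle\big|\le\alpha A+\alpha A^2/2\qquad(t\le T). \tag{17}$$

**Step 3: a strict barrier.** Put $\kappa_t=\alpha\max_{h\in\mathcal K}|\langle\xi_t,h\rangle|$. Suppose that $\kappa_t\ge1$ for some $t\le T$, and let $h$ attain the maximum. Take $c$ with the sign of $\langle\xi_t,h\rangle$ and with $|c|$ large.

By (15), the event $\{\|h_\zeta-h\|\le1/|c|\}\setminus\mathcal N_c$ has probability at least $\frac a2|c|^{-N}$. On this event, (17) gives $\log W_t\ge|c|-C_T$. Hence $\int W_t\,d\mu_0$ is at least a positive multiple of $\int^\infty u^{-N}e^{\sqrt u}\,du=\infty$, contradicting Step 2.

So $\kappa_t<1$ on $[0,T]$. By continuity, $\kappa=\max_{t\le T}\kappa_t<1$.

**Step 4: conclusion.** Use (17) outside $\mathcal N_c$ and (5) on $\mathcal N_c$. For $|c|\ge1$ and $t\le T$,
$$\mathbb E_\zeta W_t\le C_T\big(e^{\kappa|c|}+|c|^3e^{-c^2+\alpha A|c|}\big).$$
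For $|c|\le1$ the weight is bounded. Since $Z_t\ge e^{-\alpha m_2/2}$, it follows that $\sup_{t<T}\int e^{\varepsilon|c|}d\mu_t<\infty$ for $0<\varepsilon<1-\kappa$. By Proposition 3.2, $T_{\max}=\infty$.

Step 3 and (16) now give $|\langle\xi_t,g\rangle|\le B/\alpha$ for all $t$, and (6) gives the first bound. For $g=f_*$, the integrand in (6) equals $\|f_*-f\|^2+4E(s)$, which gives the integral bound. Finally, $tE(t)\le2\int_{t/2}^tE(s)\,ds\to0$. $\square$

## Appendix E. Proofs for Section 6

In both examples $\mu_0$ is even in $c$, so $f_0=0$.

### E.1 Proof of Theorem 6.1

*(i)* Let $a$ be the least multiple of $\pi/\sqrt d$ exceeding $\sqrt{2\log(32/\varepsilon)}$, and put $v(u)=\sin(\sqrt d\,u)\mathbf 1_{|u|\le a}$. This function is $\sqrt d$-Lipschitz, and $\|f-v(x_1)\|^2\le2e^{-a^2/2}\le\varepsilon/16$. With $N=4\sqrt{d/\varepsilon}$, set
$$g(x)=\tfrac12\int v'(u)\tanh\big(N(x_1-u)\big)\,du=\int v(x_1-u/N)\,p(u)\,du .$$
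Since $\int|u|\,p(u)\,du=\log2<1$, we have $|g-v(x_1)|\le\sqrt\varepsilon/4$. Thus $\|g-f\|^2\le\varepsilon/4$.

The network $g$ has weight $a\sqrt d$ and radius $N(1+a)$. For $t\ge1$, the numerator in (7) is therefore at most $C(1+\alpha^{-1/2})\,d\log(dt/\varepsilon)$. This proves (i).

*(ii)* Put $j(y)=\langle f,\phi(y)\rangle$ and $m=w_1/|w|$. Integrating first over the component of $x$ orthogonal to $w$ gives
$$|j(y)|\le e^{-d(1-m^2)/2},\qquad|\nabla j(y)|\le(2+\sqrt d)\,e^{-d(1-m^2)/2}. \tag{18}$$

Let $G=\{|c|\le\sqrt d,\ |w|\ge1,\ |m|\le\frac14\}$. Under $\mu^{\rm C}$ we can write $y=\zeta/|\zeta_0|$ with independent standard Gaussians $\zeta$ and $\zeta_0$. A coordinate of a uniform point on the unit sphere of $\mathbb R^n$ exceeds $s$ in absolute value with probability at most $2e^{-ns^2/2}$ [Bal97, Lemma 2.2]. Hence
$$\mu_0(G^c)\le2e^{-d/2}+2e^{-(d+1)/4}+2e^{-d/32}\le6e^{-d/32}.$$

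Put $T=e^{d/200}$. Let $\tau\le T$ be the largest time up to which every neuron from $G$ has moved by at most $\frac18$. Up to time $\tau$, these neurons have $|m|\le\frac37<\frac12$. All neurons have $|c_t|\le|c_0|+T$, since $\|r_t\|\le\|f\|\le1$. So for $t\le\tau$ and large $d$,
$$\langle f_t,f\rangle\le(\sqrt d+1)e^{-3d/8}+\int_{G^c}(|c_0|+T)\,d\mu_0\le e^{-d/40}.$$
The loss decreases, so $\|f_t\|^2\le2\langle f_t,f\rangle\le2e^{-d/40}$.

We have $\hat V_t=\langle f_t,\phi\rangle-j$ and $\|D\phi\|\le1$. By (18), the neurons from $G$ therefore have speed at most $C\sqrt d\,e^{-d/80}$ up to time $\tau$. For large $d$ they move by less than $\frac1{16}$, which forces $\tau=T$. Consequently, on $[0,T]$,
$$\|f_t-f\|^2\ge\|f\|^2-2\langle f_t,f\rangle\ge\tfrac12(1-e^{-2d})-2e^{-d/40}\ge0.49.\qquad\square$$

### E.2 Proof of Proposition 6.2

Take $\nu=(1-\epsilon)\delta_0+\epsilon\delta_1$, so that $\mathcal E[\mu_0]\le\epsilon/2$. Put $a(t)=\int_0^t\|r_s\|_{L^1(\nu)}ds$. While $a\le\min(1,1/(2\alpha))$, equations (2)–(3) give
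$$|c_t-c_0|\le a,\qquad|y_t-y_0|\le2(1+|c_0|)a,\qquad|\log W_t|\le\alpha(1+|c_0|)a .$$

Define $\kappa\in(0,1)$ by $2\kappa^2=\int\tanh^2b\,d\mu_0$. The function $(1+|c|)^2e^{|c|/2}$ is $\mu_0$-integrable. Hence there is $a_0>0$, independent of $\epsilon$, such that $a(t)\le a_0$ implies
$$|f_t(1)|\le\tfrac14,\qquad\int\tanh^2b\,d\mu_t\ge\kappa^2 .$$
For such $t$ we have $\frac12\le|r_t(1)|\le2$.

Now $\hat V_t=(1-\epsilon)r_t(0)\tanh b+\epsilon r_t(1)\tanh(w+b)$. By (4),
$$(-\dot{\mathcal E})^{1/2}\ge\|\hat V_t\|_{L^2(\mu_t)}\ge\kappa(1-\epsilon)|r_t(0)|-2\epsilon .$$
Thus $\dot a\le\kappa^{-1}\big((-\dot{\mathcal E})^{1/2}+4\epsilon\big)$. By the Cauchy–Schwarz inequality, as long as $a\le a_0$,
$$a(t)\le\kappa^{-1}\big(\sqrt{t\epsilon}+4t\epsilon\big).$$

Choose $c_1\in(0,1)$ with $\sqrt{c_1}+4c_1<\kappa a_0$, and set $\epsilon=c_1/T$. Then $a<a_0$ on $[0,T]$, and
$$\|f_T-f\|^2\ge\epsilon\,r_T(1)^2\ge\frac{c_1}{4T}.\qquad\square$$
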